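# A Square-Root Law for Distributed Storage With Short Shared Secret Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user shares an independent $n$-bit key with each of $L$ servers and stores an $r$-bit file over a public channel. Any $t$ servers must recover the file without error, and any $z$ servers may learn at most a fraction $\alpha<1$ of it. Keshvari and Chou found the optimal trade-off between $r$, $n$, and $\alpha$ when the keys are long enough for a suitable finite-field code to exist. We study how far this assumption can be relaxed. We show that no file can be stored unless $L\le \bar L+z-1$, where
$$\bar L=2^n\,[(t-1)(t-2)\cdots(t-z)]^{1/z}\,(1-\alpha)^{-2/z}.$$
For fixed thresholds, nonlinear strategies attain $\bar L$ asymptotically in two regimes: for $z=1$ and fixed $\alpha>0$ as $n-r\to\infty$, and for one-bit files and every $(t,z)$ as $n\to\infty$ and $\alpha\to1$. For linear strategies, the bound holds with the exponent $1/z$ in place of $2/z$, so they are suboptimal in both regimes. Finally, for all parameters and under multilevel privacy constraints, we determine the minimum key length, largest message length, and largest storage size up to $O(\log t)$ bits.

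**Index Terms.** Distributed storage, secret sharing, short keys, privacy leakage, nonlinear codes.

## I. Introduction

Spreading a file over several servers protects it against both failures and breaches. Secret sharing [2], [3] does so with information-theoretic guarantees, but presupposes a secure channel to every server. Chou [4] replaced these channels by a public channel and one $n$-bit key per server. Keshvari and Chou [1] then allowed leakage: any $t$ of the $L$ servers recover the file, and any $z$ of them learn at most a fraction $\alpha$ of it. They showed that the longest file has
$$\min\left(\frac{t-z}{1-\alpha},\,t\right)n \tag{1}$$
bits, provided that the underlying secret-sharing scheme exists over a finite field of characteristic two. The number of servers does not appear in (1). It enters only through the proviso, for which $2^n\ge L$ suffices.

In this paper, we drop the proviso and ask how many servers $n$-bit keys can support. Consider $t=2$, $z=1$, and $0<\alpha<1$. A linear strategy supports at most $2^n/(1-\alpha)$ servers. We show that the true maximum is asymptotic to $2^n/(1-\alpha)^2$ when $n-r\to\infty$, where $r$ is the file length. Equivalently, the fraction of the file that can be kept hidden is $\sqrt{2^n/L}$, the square root of the linear bound. For a one-bit file, one-byte keys, and $\alpha=1/2$, linear strategies support at most 512 servers, our strategy supports 996, and no strategy supports more than 1024.

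More generally, we prove a converse for all parameters and obtain the following achievability results.

- For fixed $(t,z)$ and fixed $\alpha$ above an explicit threshold, the converse is tight within a factor $e$ as $n-r\to\infty$. For $z=1$, the threshold is $0$ and the factor is $1$ (Theorem 4).
- For one-bit files and every fixed $(t,z)$, it is tight, including its constant, as $n\to\infty$ and $\alpha\to1$ (Theorem 5).
- For $z\le t/2$, $0<\alpha\le1/2$, $r\le n$, and $2^n\ge16\ln(t/\alpha)$, it is tight within a factor $O(\log(t/\alpha))$ (Theorem 6).
- For all file lengths, numbers of servers, and multilevel constraints, one formula gives the minimum key length, largest message length, and largest storage size up to $O(\log t)$ bits (Theorems 7 and 8).

### A. Comparison With Previous Work [1]

The converses in [1] use entropy inequalities that scale linearly with $n$ and $r$, so they do not detect a term such as $\log L$. We instead count agreements between key vectors that are consistent with the same public messages but with different files.

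Two features of the achievability result in [1] do not carry over to short keys. First, linear secret sharing is no longer optimal (Theorems 2 and 4). Second, generating shares and then sending them with one-time pads can be strictly worse than a joint design (Proposition 1).

### B. Comparison With Other Related Work

The trade-off between share size and leakage for long secrets is studied in [5], building on ramp schemes [6], [7]. For short secrets and perfect privacy, Kilian and Nisan [8] proved that the share alphabet has size at least $L-t+2$ when $z=t-1$. Cascudo, Cramer, and Xing [9] extended this bound to $(L-z+1)/(t-z)$. Bogdanov, Guo, and Komargodski [10] proved a complementary bound for large thresholds. Beimel and Franklin [11] showed that shares can be much shorter if a coalition must merely be unable to rule out any secret.

Our converse builds on the collision count of [8] and recovers the bounds of [8], [9] at $\alpha=0$. What is new is the dependence on $\alpha$, the gap between linear and nonlinear strategies, and the matching constructions. We know of no earlier tight bound with positive leakage for a fixed threshold and many servers. Our random assignment of servers to blocks is in the spirit of sharing by perfect hashing [12]. The scheme for Theorem 5 uses an intersection pattern familiar from grid quorum systems [13].

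### C. Paper Organization

Section II defines the model. Section III gives the results for one privacy level, Section IV treats several levels, and Section V concludes. The converse proofs are in the appendices.

## II. Problem Statement

*Notation:* Let $[\![1,a]\!]\triangleq\{1,\dots,a\}$ and $(x)_j\triangleq x(x-1)\cdots(x-j+1)$. We write $\log$ for the binary logarithm and $h_{\mathrm b}$ for the binary entropy. For a set of indices $\mathcal U$, let $X_{\mathcal U}\triangleq(X_l)_{l\in\mathcal U}$.

The servers are indexed by $\mathcal L\triangleq[\![1,L]\!]$. The user shares with Server $l$ a key $K_l$ that is uniform over $\{0,1\}^n$. We write $q\triangleq2^n$. Throughout, $1\le z<t\le L$ and $\alpha\in[0,1)$. Definitions 1 and 2 are those of [1].

**Definition 1.** A *strategy* involves a file $F$, uniform over $\{0,1\}^r$ with $r\ge1$, and a uniform bit string $R$ of local randomness. The file, the local randomness, and the $L$ keys are mutually independent. The strategy operates as follows.

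1. The user publicly sends $M_l\triangleq h_l(R,K_l,F)$, of length $r_l^{(M)}$ bits, to Server $l$. Let $M\triangleq M_{\mathcal L}$.
2. Server $l$ stores $S_l\triangleq g_l(M_l,K_l)$, of length $r_l^{(S)}$ bits.

**Definition 2.** A strategy is *$(\alpha,t,z)$-private* if
$$H(F|S_{\mathcal A})=0\quad\text{for all }|\mathcal A|\ge t,\qquad\text{(Reliability)}\tag{2}$$
$$I(F;M,K_{\mathcal U})\le\alpha r\quad\text{for all }|\mathcal U|\le z,\qquad\text{(Privacy leakage)}\tag{3}$$
$$I(F;M)=0.\qquad\text{(Security)}\tag{4}$$

In (3), the coalition is fixed before the public communication takes place.

**Definition 3.** Given $(n,r,\alpha,t,z)$, let $L_*$ be the largest $L$ for which an $(\alpha,t,z)$-private strategy exists, with $L_*\triangleq0$ if there is none.

Deleting a server preserves (2)–(4), so every $L$ with $t\le L\le L_*$ is feasible. Definition 3 does not limit communication or storage. These are considered in Section IV.

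**Definition 4.** A strategy is *linear* if, given any value of $M$, the pair $(F,K_{\mathcal L})$ is uniform over an affine space over $\mathbb F_2$. It is *separated* if $M_l=H_l\oplus K_l$ and $S_l=H_l$, where the shares $H_l\in\{0,1\}^n$ depend only on $(F,R)$.

Linear strategies include all those with affine encoders, even if the encoders are drawn at random and announced publicly.

Our results are expressed in terms of
$$\kappa\triangleq\frac{(t-1)_z}{(t-1)^z},\qquad\theta\triangleq\left(\frac{\kappa}{1-\alpha}\right)^{1/z},\qquad\bar L\triangleq q\left(\frac{(t-1)_z}{(1-\alpha)^2}\right)^{1/z}=\frac{(t-1)q\,\theta^2}{\kappa^{1/z}}.$$
Since $\kappa^{1/z}$ is the geometric mean of the $z$ largest of the numbers $i/(t-1)$, $i\in[\![1,t-1]\!]$, we have
$$\max\left(\frac1e,\frac{t-z}{t-1}\right)\le\kappa^{1/z}\le1.\tag{5}$$

## III. Main Results

Section III-A states the converses, Section III-B states the achievability results, and Section III-C gives the coding schemes.

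### A. Impossibility Results

**Theorem 1** (Converse on the number of servers). *Every $(\alpha,t,z)$-private strategy satisfies, for all $j\in[\![1,z]\!]$,*
$$(1-\alpha)^2\le q^j\,\frac{(t-z+j-1)_j}{(L-z+j)_j}.\tag{6}$$
*In particular,*
$$L_*\le z-1+\min\left(\bar L,\ \frac{(t-z)q}{(1-\alpha)^2}\right).\tag{7}$$

*Proof.* See Appendix A. ∎

Thus, beyond the number of servers in (7), not even one bit can be stored, regardless of the communication, storage, and randomness used.

**Theorem 2** (Converse for linear strategies). *Every linear $(\alpha,t,z)$-private strategy satisfies*
$$1-\alpha\le q^z\,\frac{(t-1)_z}{(L)_z},\qquad\text{and hence}\qquad L\le z-1+(t-1)q\,\theta.$$

*Proof.* See Appendix A. ∎

The first inequality is (6) with $j=z$ and without the square.

**Theorem 3** (Converse on the file length). *If $L>(t-1)q$, then every $(\alpha,t,z)$-private strategy satisfies*
$$2^r\le q\,\frac{L-t+1}{L-(t-1)q}.$$

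*Proof.* See Appendix B. ∎

Thus, once $L$ exceeds $(t-1)q$ by a constant factor, the file has at most $n+O(1)$ bits.

### B. Capacity Results

**Theorem 4.** *Let $\alpha>1-\kappa$ and $r<n$. For every prime $p$ with $q\le p<(q-2^r)\theta$,*
$$L_*\ge(t-1)\left\lfloor\frac{p^2}{q-2^r}\right\rfloor.\tag{8}$$
*Consequently, for fixed $(\alpha,t,z)$ with $\alpha>1-\kappa$, as $n-r\to\infty$,*
$$(\kappa^{1/z}-o(1))\,\bar L\le L_*\le(1+o(1))\,\bar L.\tag{9}$$

For $z=1$, we have $\kappa=1$, so that for every $\alpha\in(0,1)$,
$$L_*\sim\frac{(t-1)2^n}{(1-\alpha)^2}.$$
For general $z$, (5) shows that the two sides of (9) differ asymptotically by a factor of at most $e$, and by a factor close to $1$ if $z$ is much smaller than $t$. The lower bound in (9) is asymptotic to $(t-1)q\theta^2$. It therefore exceeds the linear bound of Theorem 2 by the factor $\theta>1$, which is unbounded as $\alpha\to1$. The numerical example in Section I takes $p=503$.

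The next theorem shows that the constant in $\bar L$ cannot be improved for any pair of thresholds.

**Theorem 5.** *Let $r=1$ and fix $(t,z)$. As $\alpha\to1$, uniformly in $n\ge2$,*
$$(1-2^{1-n}-o(1))\,\bar L\le L_*\le(1+o(1))\,\bar L.$$

We next consider small leakage.

**Theorem 6.** *Let $z\le t/2$, $0<\alpha\le1/2$, $r\le n$, and $q\ge16\ln(t/\alpha)$. Then*
$$\frac{tq}{16\ln(t/\alpha)}\le L_*\le4tq.$$

For comparison, when $z=t/2$, the perfectly private schemes based on Reed–Solomon and algebraic geometry codes [2], [14] support $O(q+t\sqrt q)$ servers.

For $t=2$, the maximum file length has three phases, and (1) describes the last one.

**Corollary 1.** *Let $t=2$, $z=1$, and $0<\alpha<1$. Let $n\to\infty$ with $2^n/L\to\lambda$. For large $n$, the maximum file length is*
$$\begin{cases}0,&\lambda<(1-\alpha)^2,\\ n+O(1),&(1-\alpha)^2<\lambda<1,\\ \min\left(\frac1{1-\alpha},2\right)n+O(1),&\lambda>1.\end{cases}$$

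*Proof.* The first case is Theorem 1. The second follows from Theorem 3, and from Theorem 4 with $n-r$ equal to a large constant. The third follows from the converse in [1, Theorem 1], which says that $r$ is at most (1), and from the ramp scheme in Case 1 of Section IV-C. ∎

**Proposition 1.** *Let $L=3$, $t=2$, $z=1$, $n=1$, and $\alpha=2/5$. An $(\alpha,t,z)$-private strategy exists for $r=1$, but no separated one exists for any $r$.*

*Proof.* See Appendix C. ∎

### C. Proofs of Theorems 4–6

The upper bounds in the three theorems follow from (7). It remains to give the coding schemes.

#### 1) Preliminaries

Let $R'$ be a finitely supported random variable, independent of $F$. A *labeled sharing* consists of labels $\Pi=(\Pi_l)_{l\in\mathcal L}$, which are functions of $R'$, and shares $(H_l)_{l\in\mathcal L}$, which are functions of $(F,R')$. Given $\Pi_l$, the share $H_l$ takes at most $q$ values. Define the *overlap* of a coalition $\mathcal U$ as
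$$\beta_{\mathcal U}\triangleq\sum_{\pi,y}\min_f\mathbb P[\Pi=\pi,H_{\mathcal U}=y\mid F=f].$$

**Lemma 1.** *Suppose that any $t$ pairs $(\Pi_l,H_l)$ determine $F$, and that $\beta_{\mathcal U}>1-\alpha$ whenever $|\mathcal U|=z$. Then there is an $(\alpha,t,z)$-private strategy in which each server receives and stores its label and $n$ further bits.*

*Proof.* The overlaps are continuous in the law of $R'$. We may therefore replace this law by a nearby dyadic law with the same support, so that $R'$ is a function of uniform bits.

Write $H_l$ as an $n$-bit string. The user sends $M_l\triangleq(\Pi_l,H_l\oplus K_l)$, and Server $l$ stores $(\Pi_l,H_l)$. Then (2) holds. The vector $(H_l\oplus K_l)_{l\in\mathcal L}$ is independent of $(F,\Pi,H_{\mathcal L})$, and $\Pi$ is independent of $F$, which gives (4). Finally,
$$I(F;M,K_{\mathcal U})\overset{(a)}{\le}I(F;\Pi,H_{\mathcal U})\overset{(b)}{\le}(1-\beta_{\mathcal U})\,r,$$
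where

(a) holds because $(M,K_{\mathcal U})$ is a function of $(\Pi,H_{\mathcal U})$ and of the independent vector above;

(b) holds because mutual information is convex in the channel, and the channel from $F$ to $(\Pi,H_{\mathcal U})$ is a mixture that gives weight $\beta_{\mathcal U}$ to a channel whose output is independent of its input. ∎

In the three schemes below, there are $L=Gm$ *slots*, arranged in $G$ *blocks* of $m$ slots. The servers are assigned to the slots by a uniformly random bijection, and the label of a server is its slot. All other random choices are independent of this bijection. For $z\le G$, a fixed set of $z$ servers falls into distinct blocks with probability
$$\prod_{i=0}^{z-1}\frac{(G-i)m}{Gm-i}\ge\frac{(G)_z}{G^z}.\tag{10}$$

#### 2) Proof of Theorem 4

*Coding scheme:* Let $w\triangleq q-2^r$, $G\triangleq t-1$, and $m\triangleq\lfloor p^2/w\rfloor$. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$, and give the point $(x,y)\in\mathbb F_p^2$ the integer index $xp+y$. For $i\in[\![1,m]\!]$, let the cell $\mathcal T_i$ consist of the $w$ points whose indices lie in $[(i-1)w,iw)$.

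Regard the file as an element of $\{0,\dots,2^r-1\}\subset\mathbb F_p$, and define the lines
$$\Gamma_{f,c}\triangleq\{(x,c-fx):x\in\mathbb F_p\}.$$
The indices of the points of $\Gamma_{f,c}$ with abscissas $x$ and $x+1$ differ by $p-f$ or $2p-f$. Since $p-f>q-2^r=w$, the line meets each cell at most once.

For each block $b$, the user draws an independent uniform $C_b\in\mathbb F_p$. The share of slot $i$ in block $b$ is the point of $\Gamma_{F,C_b}\cap\mathcal T_i$ if there is one, and is $F$ itself otherwise. It takes at most $w+2^r=q$ values.

*Analysis of recoverability:* Among any $t$ servers, two lie in the same block. Either one of them holds $F$, or they hold two distinct points of a line of slope $-F$.

*Analysis of privacy leakage:* By (10), a coalition of $z$ servers falls into distinct blocks with probability at least $\kappa$. In that case, each of the $w^z$ tuples of points in their cells occurs with probability $p^{-z}$, whatever the file. Hence
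$$\beta_{\mathcal U}\ge\kappa\,(w/p)^z>\kappa\,\theta^{-z}=1-\alpha,$$
and Lemma 1 gives (8).

*Number of servers:* As $n-r\to\infty$, we have $w/q\to1$. By the prime number theorem, the largest prime below $w\theta$ is $(1-o(1))q\theta$. It eventually exceeds $q$ because $\theta>1$. Then (8) gives $L_*\ge(1-o(1))(t-1)q\theta^2$, which is the lower bound in (9). ∎

#### 3) Proof of Theorem 5

The previous scheme loses the factor $\kappa$ because members of a coalition may fall into the same block. We now use many blocks and treat the two values of the file differently.

*Coding scheme:* Let $w\triangleq q-2$, $G\ge t-1$, and $m\ge w$. The share alphabet consists of the two values of the file and $w$ further symbols, called *neutral*.

- If $F=0$, choose $t-1$ blocks uniformly at random. For each of them, independently choose a uniform neutral symbol and give it to every slot of that block.
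- If $F=1$, then in every block, independently place the $w$ neutral symbols in $w$ distinct slots, uniformly at random.

Every remaining slot receives $F$.

*Analysis of recoverability:* A share vector for $F=0$ and a share vector for $F=1$ can agree only on neutral symbols. They agree in exactly one slot of each of the $t-1$ chosen blocks, and nowhere else. Hence any $t$ shares determine $F$.

*Analysis of privacy leakage:* Suppose that the coalition falls into distinct blocks. Each of the $w^z$ tuples of neutral symbols then has probability $\frac{(t-1)_z}{(G)_z}w^{-z}$ if $F=0$, and probability $m^{-z}$ if $F=1$. By (10),
$$\beta_{\mathcal U}\ge\min\left(\frac{(t-1)_z}{G^z},\ \frac{(G)_z}{G^z}\cdot\frac{w^z}{m^z}\right).\tag{11}$$

*Number of servers:* Let $\delta\triangleq(1-\alpha)^{1/z}$ and $\gamma\triangleq((t-1)_z)^{1/z}/\delta$, so that $\bar L=q\gamma/\delta$. Take $G$ to be the largest integer less than $\gamma$, and $m$ the largest integer less than $w(G-z+1)/(G\delta)$.

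For $\alpha$ close enough to $1$, independently of $n$, we have $G\ge t$ and $m\ge w$. Since $(G)_z\ge(G-z+1)^z$, both terms in (11) exceed $1-\alpha$. By Lemma 1,
$$\frac{L_*}{\bar L}\ge\frac{Gm}{\bar L}\ge\frac{w(\gamma-z)/\delta-\gamma}{q\gamma/\delta}=\frac wq\left(1-\frac z\gamma\right)-\frac\delta q.$$
As $\alpha\to1$, we have $\gamma\to\infty$ and $\delta\to0$, which proves the theorem. ∎

#### 4) Proof of Theorem 6

*Coding scheme:* Let
$$G\triangleq\max\left(1,\left\lfloor\frac{t}{8\ln(t/\alpha)}\right\rfloor\right),\qquad m\triangleq q,\qquad k\triangleq\lceil t/G\rceil.$$
Then $L=Gq\ge tq/(16\ln(t/\alpha))\ge t$. Index the slots of each block by $\mathbb F_q$, and regard $F$ as an element of $\mathbb F_q$. For each block, independently draw a uniform polynomial of degree less than $k$ whose coefficient of $x^{k-1}$ is $F$. Slot $x$ receives its value at $x$.

*Analysis of recoverability:* Among any $t$ servers, at least $k$ lie in one block. They recover $F$ by interpolation.

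*Analysis of privacy leakage:* If the coalition has fewer than $k$ members in every block, its shares are uniform whatever the file. This is always the case if $G=1$.

Otherwise, the number $N$ of its members in a given block is hypergeometric with mean $\mu=z/G$. The Chernoff bound
$$\mathbb P[N\ge a]\le e^{-(a-\mu)^2/(2a)},\qquad a\ge\mu,$$
also holds for sampling without replacement [15, Theorem 4]. Taking $a=t/G$ gives
$$\mathbb P[N\ge k]\le e^{-(t-z)^2/(2tG)}\le e^{-t/(8G)}\le\alpha/t.$$
Hence $\beta_{\mathcal U}\ge1-G\alpha/t>1-\alpha$, and Lemma 1 applies. ∎

## IV. Extension to a Multilevel Privacy Constraint

We now allow arbitrary file lengths and several privacy levels, and we also account for communication and storage.

**Definition 5** ([1]). For $d\in[\![1,D]\!]$, let $z_d\in[\![1,t-1]\!]$ and $\alpha_d\in[0,1)$. A strategy is *$(\boldsymbol\alpha,t,\boldsymbol z)$-private* if it is $(\alpha_d,t,z_d)$-private for every $d$.

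With $z_0\triangleq0$ and $\alpha_0\triangleq0$, define
$$\sigma\triangleq\max_{0\le d\le D}\frac{1-\alpha_d}{t-z_d},\qquad\delta\triangleq\max_{1\le d\le D}(1-\alpha_d)^{1/z_d},$$
$$n_0\triangleq\max\big(\sigma r,\ \min(r,\log L),\ \log L+2\log\delta\big).\tag{12}$$
The first term in (12) is the multilevel trade-off of [1], and it dominates whenever $\sigma r\ge\log L$. The other two terms arise only for short files.

### A. Impossibility Result

**Theorem 7** (Converse on key length, communication, and storage). *In every $(\boldsymbol\alpha,t,\boldsymbol z)$-private strategy, each of $n$, $\max_lr_l^{(M)}$, and $\max_lr_l^{(S)}$ is at least $n_0-\log t-1$.*

*Proof.* See Appendix D. ∎

### B. Capacity Result

**Theorem 8.** *For all $r$, $L$, $t$, $\boldsymbol z$, and $\boldsymbol\alpha$, there is an $(\boldsymbol\alpha,t,\boldsymbol z)$-private strategy in which $n$ and all the lengths $r_l^{(M)}$ and $r_l^{(S)}$ are at most $n_0+4\log t+5$.*

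For fixed $t$, a single strategy thus minimizes all three resources up to an additive constant. The constant does not depend on the file length, the number of servers, or the privacy levels.

### C. Proof of Theorem 8

#### 1) Case 1: $r\ge\log L$ or $\delta>1/2$

We use a standard ramp scheme [6], [7], which works for every $n\ge\max(\sigma r,\log L)$. In this case $\log L\le n_0+2$, so the least such integer $n$ is at most $n_0+3$.

Form a polynomial of degree less than $t$ over $\mathbb F_{2^n}$. The bits of its coefficients, read from the highest degree down, consist of $F$ followed by uniform bits. This is possible because $r\le n/\sigma\le tn$. The shares are its values at $L$ distinct points, and they are sent with one-time pads as in the proof of Lemma 1.

Any $t$ shares determine $F$. Any $z_d$ shares are independent of the top $t-z_d$ coefficients. They therefore leave an equivocation of at least $\min(r,(t-z_d)n)\ge(1-\alpha_d)r$.

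#### 2) Case 2: $r<\log L$ and $\delta\le1/2$

*Coding scheme:* Let
$$u\triangleq\lfloor\log(1/\delta)\rfloor-1\ge0,\qquad s\triangleq\lceil2\log t\rceil,\qquad\nu\triangleq\max(r,\ s,\ \lceil\log L\rceil-2u).$$
Let $\mathbb F$ be the field with $2^{\nu+u}$ elements. Fix a set $\mathcal V\subset\mathbb F$ of size $2^u$ and a partition $(\mathcal Y_v)_{v\in\mathcal V}$ of $\mathbb F$ into parts of size $2^\nu$. Since $2^{\nu+2u}\ge L$, we can name the servers by distinct pairs $(a,v)\in\mathbb F\times\mathcal V$.

All servers receive the same label $\Sigma$, which is uniform over a fixed subset of $\mathbb F$ of size $2^s$. Server $(a,v)$ is assigned the abscissa $x=a+\Sigma v$.

Regard $F$ as an element of $\mathbb F$. The user draws a uniform polynomial $P$ of degree less than $t$ whose coefficient of $x^{t-1}$ is $F$. The share of Server $(a,v)$ is $P(x)$ if $P(x)\in\mathcal Y_v$. Otherwise it is $F$, flagged as such.

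*Resources needed:* A share takes at most $2^\nu+2^r$ values, so $n=\nu+1$ suffices. We have
$$r\le n_0,\qquad s<2\log t+1,\qquad\lceil\log L\rceil-2u<\log L+2\log\delta+5\le n_0+5.$$
Since $t\ge2$, this gives $\nu\le n_0+2\log t+3$. Each server receives and stores $n+s\le n_0+4\log t+5$ bits.

*Analysis of recoverability:* Two servers with the same abscissa have different values of $v$, so at least one of them holds $F$. Hence, among any $t$ servers, either one holds $F$, or they hold $t$ values of $P$ at distinct points.

*Analysis of privacy leakage:* Two servers have the same abscissa for at most one value of $\Sigma$. A coalition of $z_d$ servers therefore has distinct abscissas with probability at least $1-\binom{z_d}2 2^{-s}>1/2$. In that case, the values of $P$ at these points are independent and uniform, whatever the file. Hence
$$\beta_{\mathcal U}>\tfrac12\,2^{-uz_d}\ge2^{-(u+1)z_d}\ge\delta^{z_d}\ge1-\alpha_d.$$
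The randomness already consists of uniform bits, so the strategy of Lemma 1 satisfies all $D$ constraints at once. ∎

## V. Concluding Remarks

We studied the storage model of [1] without its assumption on the field size. For a fixed threshold and fixed $\alpha$, the trade-off (1) holds up to rounding when $2^n\ge L$, and storage becomes impossible when $2^n$ is smaller than $L$ by a sufficiently large constant factor. Leakage moves this boundary twice as far, on a logarithmic scale, as any linear strategy can exploit, up to an additive term that depends only on $t$.

Several questions remain open. For $z\ge2$, we determined the exact constant in $L_*$ only for one-bit files with $n\to\infty$ and $\alpha\to1$. The additive gap in Theorems 7 and 8 is not negligible when $t$ grows polynomially with $L$. We also did not optimize the local randomness.

## Appendix A: Proofs of Theorems 1 and 2

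We prove the converses in a form that covers keys, messages, and stored data together. Call $(W,X_1,\dots,X_L)$ a *$Q$-ary view* if each $X_l$ takes at most $Q$ values and

- (V1) $W$ is independent of $F$;
- (V2) $H(F|W,X_{\mathcal A})=0$ whenever $|\mathcal A|=t$;
- (V3) $H(F|W,X_{\mathcal U})\ge(1-\alpha)r$ whenever $|\mathcal U|=z$.

By (2)–(4), the choice $W=M$, $X_l=K_l$ is a $q$-ary view.

**Lemma 2.** *Let $B$ be a binary random variable, and let $Y_1,\dots,Y_N$ each take at most $Q$ values. Suppose that any $\tau$ of the $Y_l$ determine $B$, and let $j<\tau\le N$. If $\mathcal J$ is a uniformly random $j$-subset of $[\![1,N]\!]$, then*
$$\mathbb E_{\mathcal J}\big[H(B|Y_{\mathcal J})^2\big]\le Q^j\,\frac{(\tau-1)_j}{(N)_j}.$$

*Proof.* Write $P_b(y)\triangleq\mathbb P[B=b,Y=y]$, and use the same notation for marginals. For each $\mathcal J$,
$$\begin{aligned}H(B|Y_{\mathcal J})^2&\overset{(a)}{\le}\Big(2\sum_{y_{\mathcal J}}\sqrt{P_0(y_{\mathcal J})P_1(y_{\mathcal J})}\Big)^2\\&\overset{(b)}{\le}4Q^j\sum_{y_{\mathcal J}}P_0(y_{\mathcal J})P_1(y_{\mathcal J})\\&=4Q^j\sum_{y,y'}P_0(y)P_1(y')\,\mathbf 1\{y_{\mathcal J}=y'_{\mathcal J}\},\end{aligned}$$
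where

(a) holds by the standard inequality $h_{\mathrm b}(x)\le2\sqrt{x(1-x)}$ for $x\in[0,1]$, see, e.g., [16];

(b) holds by the Cauchy–Schwarz inequality.

If $P_0(y)P_1(y')>0$, then $y$ and $y'$ agree in at most $\tau-1$ positions. The average of the indicator over $\mathcal J$ is then at most $(\tau-1)_j/(N)_j$. The lemma follows because $4\,\mathbb P[B=0]\,\mathbb P[B=1]\le1$. ∎

Consider a $Q$-ary view and $j\in[\![1,z]\!]$. Fix a set $\mathcal V$ of $z-j$ servers, and let $W'\triangleq(W,X_{\mathcal V})$. Let $\mathcal J$ be a uniformly random $j$-subset of $\mathcal L\setminus\mathcal V$, and define
$$\eta\triangleq Q^j\,\frac{(t-z+j-1)_j}{(L-z+j)_j}.$$
Denoting the bits of the file by $F_1,\dots,F_r$, we have
$$\begin{aligned}(1-\alpha)r&\overset{(a)}{\le}\mathbb E_{\mathcal J}\,H(F|W',X_{\mathcal J})\\&\overset{(b)}{\le}\sum_{i=1}^r\sum_{w}\mathbb P[W'=w]\;\mathbb E_{\mathcal J}\,H(F_i|W'=w,X_{\mathcal J})\\&\overset{(c)}{\le}r\sqrt\eta,\end{aligned}\tag{13}$$
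where

(a) holds by (V3);

(b) holds by subadditivity of entropy;

(c) holds by Jensen's inequality and Lemma 2, applied given $W'=w$ with $N=L-z+j$ and $\tau=t-z+j$, the hypothesis of the lemma being (V2).

With $W=M$ and $X_l=K_l$, this is (6). The two bounds in (7) are the cases $j=z$ and $j=1$, where for $j=z$ we use $(L)_z\ge(L-z+1)^z$. This proves Theorem 1.

For Theorem 2, take $j=z$, so that $W'=M$. In a linear strategy, $H(F_i|M=w,K_{\mathcal J})$ is the increase in dimension caused by adding one binary coordinate to a projection of an affine space. It is therefore $0$ or $1$, and equals its square. Hence step (c) of (13) holds with $\eta$ in place of $\sqrt\eta$. This gives the first claim, and the second follows as above. ∎

## Appendix B: Proof of Theorem 3

We apply Plotkin's argument [17] to a $Q$-ary view with $L>(t-1)Q$. Fix a value of $W$ that has positive probability. By (V1), each of the $N\triangleq2^r$ files is consistent with this value. For each file, choose one vector $X_{\mathcal L}$ consistent with both. By (V2), any two chosen vectors agree in at most $t-1$ positions.

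In each position, at least $N^2/Q-N$ ordered pairs of distinct vectors agree, by the Cauchy–Schwarz inequality. Hence
$$L\,(N^2/Q-N)\le N(N-1)(t-1),$$
which rearranges to
$$2^r\le Q\,\frac{L-t+1}{L-(t-1)Q}.\tag{14}$$
Theorem 3 is the case $Q=q$. ∎

## Appendix C: Proof of Proposition 1

For the first claim, choose one server uniformly at random and use its index as the label of all three servers. Give $F$ to that server. Give $Z$ and $Z\oplus F$ to the other two, where $Z$ is a uniform bit. Any two servers recover $F$, and every overlap equals $2/3>3/5$. Lemma 1 applies.

A separated strategy would have one-bit shares with $H(F|H_l)\ge3r/5$ for every $l$. Since one more share determines $F$, we have $H(F|H_l)\le1$, which forces $r=1$.

Let $\mathcal X\subseteq\{0,1\}^3$ be the set of share vectors that occur for $F=0$. Let $\mathcal Y$ be the set of bitwise complements of those that occur for $F=1$. By (2), any $x\in\mathcal X$ and $y\in\mathcal Y$ differ in at most one position.

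Suppose first that both sets have at least two elements. Two distinct elements $x,x'\in\mathcal X$ are at distance at most $2$, so they agree in some position $l$. Every $y\in\mathcal Y$ agrees with them there, since otherwise both $x$ and $x'$ would equal $y$ with bit $l$ flipped. Applying the same argument to two elements of $\mathcal Y$ shows that position $l$ is constant on $\mathcal X\cup\mathcal Y$. Then $H_l$ determines $F$, a contradiction.

Otherwise, by symmetry, assume that $\mathcal X=\{x\}$. Given $F=1$, at most one share agrees with $x$. Hence $\epsilon\triangleq\mathbb P[H_l=x_l|F=1]\le1/3$ for some $l$. The expression below is increasing in $\epsilon$, so
$$H(F|H_l)=\frac{1+\epsilon}2\,h_{\mathrm b}\!\left(\frac{\epsilon}{1+\epsilon}\right)\le\frac23\,h_{\mathrm b}(1/4)<0.55,$$
which is again a contradiction. ∎

## Appendix D: Proof of Theorem 7

Each of the following choices satisfies (V1)–(V3) at every privacy level.

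- $W=M$ and $X_l=K_l$, as noted in Appendix A.
- $W=K_{\mathcal L}$ and $X_l=M_l$. Here (V3) holds because the keys outside $\mathcal U$ are independent of $(F,K_{\mathcal U},M_{\mathcal U})$.
- $W$ constant and $X_l=S_l$. Here (V3) holds because $S_{\mathcal U}$ is a function of $(M,K_{\mathcal U})$.

It therefore suffices to show that $\log Q\ge n_0-\log t-1$ for any such $Q$-ary view. We treat the three terms of (12) in turn.

First, let $0\le d\le D$, and take $\mathcal U\subset\mathcal A$ with $|\mathcal U|=z_d$ and $|\mathcal A|=t$. As in [1],
$$(1-\alpha_d)r\le H(F|W,X_{\mathcal U})\le H(X_{\mathcal A\setminus\mathcal U})\le(t-z_d)\log Q.$$
The first inequality is (V3), or (V1) if $d=0$, and the second follows from (V2). Hence $\log Q\ge\sigma r$.

Second, if $L\ge2tQ$, then (14) gives $\log Q\ge r-1$. Otherwise, $\log Q>\log L-\log t-1$. In both cases,
$$\log Q\ge\min(r,\log L)-\log t-1.$$

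Third, (13) with $j=z=z_d$ gives $(1-\alpha_d)^2\le(Qt/L)^{z_d}$ for every $d\ge1$. Hence
$$\log Q\ge\log L+2\log\delta-\log t.$$
The three bounds together prove the theorem. ∎
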